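\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Err}{\mathcal E}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}

\title{What Replaces the Variance?\\ Highly Smooth Derivative-free Optimization under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a $\gamma$-strongly convex function of smoothness order $\beta>2$ in dimension $n$ from $N$ noisy values. Randomized methods tolerate noise with nonzero mean. Their best guarantee is an expected error of order
$\gamma^{-1}(\sigma^2n^2/N)^{\frac{\beta-1}{\beta}}$,
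where $\sigma^2$ bounds the second moment of the noise. We drop the moment bound and identify what takes its place: a shift information of the realized noise sequence. One algorithm, told nothing about the noise, attains the resulting bound with high probability. It suffices that a small fraction of the noise values lie close together. For every log-concave noise law the algorithm is nearly as good as the best method that knows the law. For uniform noise the optimal error is, up to logarithms and the condition number,
\[
\frac1\gamma\Big(\frac{\sigma^2n^3}{N^2}\Big)^{\frac{\beta-1}{\beta}}.
\]
The lower bound behind these statements holds for every noise law.

\medskip\noindent\textbf{Keywords:} zeroth-order optimization, higher order smoothness, arbitrary noise, large deviations, Hellinger distance
\end{abstract}

\section{Introduction}

A zeroth-order method sees an unknown function $f$ only through values $f(z)+\xi_k$ at points $z$ of its choice. For strongly convex $f$ of smoothness order $\beta>2$, the kernel estimator of Polyak and Tsybakov \cite{PT} gives an error of order $N^{-(\beta-1)/\beta}$. Its dependence on the dimension was studied in \cite{BP,APT}, reduced to $n^{2-1/\beta}$ by Novitskii and Gasnikov \cite{NG}, and then to $n^{2-2/\beta}$ in \cite{ACPT}. The last rate is optimal for Gaussian noise \cite{Zhang,Loginov}.

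The noise assumption of \cite{NG} has two parts. The noise is independent of the current randomization, and its second moment is at most $\sigma^2$. It need not be centered, or even random. Something like the first part is indispensable, since noise that sees the query can imitate another function. We keep only that part and ask: \emph{which property of an arbitrary sequence $\xi_1,\dots,\xi_N$ determines how well $f$ can be minimized?}

The answer is how easily the histogram of the noise can be told from its own shift by a small amount $t$. Section~\ref{sec:noise} measures this by a number $\I_t$. Once $\I_t$ exceeds roughly $n$, the error is of order at most
\begin{equation}\label{eq:E}
\Err(t):=\frac{L^{2/\beta}}{\gamma}\,(nt^2)^{\frac{\beta-1}{\beta}},
\end{equation}
where $L$ is the H\"older constant. For Gaussian noise $\I_t$ behaves like $Nt^2/\sigma^2$, which gives back the known rate. For uniform noise it behaves like $Nt/\sigma$.

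Algorithm~\ref{alg} works in stages; its ingredients are defined in Section~\ref{sec:prelim}. Half of the queries of a stage, chosen at random, go to the current point and reveal the histogram of the noise. The stage ends when some monotone score can detect a shift of this histogram. That score is then used to locate the responses at the other points.

\begin{algorithm}[H]
\caption{Projected gradient with learned scores}\label{alg}
\textbf{Requires:} budget $N$, confidence $\delta$, starting values $x_0,t_0$, parameters $\beta,L,\gamma,\bar L$.

\textbf{For} $s=0,1,2,\dots$ (sums over $k$ run over the queries of the current stage):
\begin{enumerate}
\item Put $t=t_s:=t_0\big(1-\frac1{12\kappa}\big)^s$ and $\tau=\tau(t)$. Draw independent uniform unit vectors $e_1,\dots,e_m$. Put $z_0=x_s$ and $z_{(i,j)}=x_s+\tau\frac jl e_i$ for the $M=2lm$ labels $(i,j)$ with $i\le m$, $1\le|j|\le l$.
\item Draw a label $a_k$, equal to $0$ with probability $\frac12$ and otherwise uniform on the other $M$ labels. Observe $y_k=f(z_{a_k})+\xi_k$. Repeat until some $\phi\in\mathcal D_t$ satisfies
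\begin{equation}\label{eq:stop}
\sum_{k:\,a_k=0}G_{\phi,2t}(y_k)\ge C_1(M+\pen\phi).
\end{equation}
\item With this $\phi$, put $\Sigma_0=\sum_{a_k=0}\phi(y_k)$, $\Sigma_1=\sum_{a_k=0}\phi(y_k+2t)$ and, for $a\ne0$,
\[
\widehat\Delta_a=\sup\Big\{w:\ \sum_{a_k=a}\phi(y_k-w)\ge\frac{\Sigma_0+\Sigma_1}{2M}\Big\}\qquad(0\text{ if not finite}).
\]
\item Let $\widehat g$ minimize $\sum_{i}\big|\sum_jK_j\widehat\Delta_{(i,j)}-\tau\la g,e_i\ra\big|$ over $g\in\R^n$.
\item Update $x_{s+1}=\Pi_Q\big(x_s-\widehat g/(2\bar L)\big)$.
\end{enumerate}
\textbf{Output:} $x_S$, where $S$ is the number of stages completed within $N$ queries.
\end{algorithm}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item For arbitrary noise, the algorithm has a computable error bound that holds with probability $1-\delta$ and is controlled by $\I_t$ (Theorem~\ref{th:main}).
\item If a fraction $\alpha$ of the noise values lie in some interval of length $\sigma$, the known rate holds with high probability with $\sigma/\alpha$ in place of $\sigma$ (Theorem~\ref{th:inliers}). The other values are unrestricted. For smooth strongly convex functions, this answers the question in \cite{NG} about large deviations under noise with nonzero mean.
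\item For independent noise with an unknown log-concave density, about $n/H^2(t)$ queries give error $\Err(t)$. Here $H(t)$ is the Hellinger distance between the noise law and its shift by $t$ (Theorem~\ref{th:iid}).
\item We prove a lower bound for adaptive algorithms under every noise law (Theorem~\ref{th:lower}). It matches items 2 and 3, and shows that item 1 is nearly optimal among guarantees that are stable under small jitter and contraction of the noise.
\end{enumerate}

\begin{table}[H]
\caption{Leading terms for $L=1$, with $p=\frac{\beta-1}{\beta}$ and $\Gamma=(\gamma\varepsilon)^{-1/p}$.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|c|c|}
\hline
& noise & $\gamma\cdot$error & queries for error $\varepsilon$\\ \hline
\cite{NG} & second moment $\sigma^2$ & $n^{2-1/\beta}(\sigma^2/N)^p$ & $\sigma^2n^{2+\frac1{\beta-1}}\Gamma$\\ \hline
\cite{ACPT,Loginov} & second moment $\sigma^2$ & $(\sigma^2n^2/N)^p$ & $\sigma^2n^2\Gamma$\\ \hline
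this paper & fraction $\alpha$ within $\sigma$ & $\Big(\frac{\sigma^2n(n+\ln(1/\delta))}{\alpha^2N}\Big)^p$ & $\frac{\sigma^2}{\alpha^2}n\big(n+\ln\frac1\delta\big)\Gamma$\\ \hline
this paper & log-concave & $(nt^2)^p$, where $H^2(t)=\frac nN$ & $n/H^2\big((n\Gamma)^{-1/2}\big)$\\ \hline
this paper & uniform, exponential & $(\sigma^2n^3/N^2)^p$ & $\sigma n^{3/2}\sqrt\Gamma$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Comments on Table~\ref{tab}.}
\begin{enumerate}
\item The first two rows bound the expected error. The others hold with probability $1-\delta$, with $\delta$ fixed in the last two. Our three rows have matching lower bounds (Section~\ref{sec:examples}).
\item Our query counts carry a further factor $\kappa$, the condition number. Also, one factor $n$ stands for $n$ plus a product of two logarithms, see \eqref{eq:Lambda}. The match is therefore up to constants when $\kappa$ is fixed and $n$ is at least polylogarithmic, and up to logarithms for smaller $n$.
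\item In the last row the error decays faster than $1/N$. This does not contradict \cite{Zhang,Loginov}, whose lower bounds use Gaussian noise.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean and $\Pi_Q$ is the projection onto $Q$. The letters $C,c$ denote positive constants that depend at most on $\beta$ and may change between lines. The Hellinger metric is normalized by $H^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We write $\mu_u$ for the law $\mu$ shifted by $u$, and $H_\mu(u)=H(\mu,\mu_u)$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

\subsection{Problem}
Let $Q\subset\R^n$ be convex and compact, and let $f^*=f(x^*)=\min_Qf$. Queries may lie outside $Q$. We are given $N\ge3$, $\delta\in(0,\frac12]$, a point $x_0\in Q$ and a number $t_0>0$ with $f(x_0)-f^*\le\Err(t_0)$.

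\subsection{Noise}\label{sec:noise}
\begin{assumption}\label{as}
The label $a_k$ is independent of the collection formed by $\xi_1,\dots,\xi_k$, the earlier labels and the directions drawn so far. The directions of a stage are independent of everything before that stage.
\end{assumption}
Thus $\xi_k$ may be chosen by an adversary who knows $f$, the whole past and the current design points. Only the choice among those points is hidden.

A \emph{score} is a nondecreasing function $\psi:\R\to[-\frac12,\frac12]$. Its \emph{gain} at resolution $t>0$ is $G_{\psi,t}=D_{\psi,t}-V_{\psi,t}$, where
\[
D_{\psi,t}(u)=\psi(u+t)-\psi(u)\in[0,1],\qquad V_{\psi,t}(u)=\psi(u+t)^2+\psi(u)^2\in[0,\tfrac12].
\]
Since $b-b^2$ and $b+b^2$ increase on $[-\frac12,\frac12]$,
\begin{equation}\label{eq:mono}
G_{\psi,t}(u)\text{ is nondecreasing in the value }\psi(u+t)\text{ and nonincreasing in the value }\psi(u).
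\end{equation}
In particular $G_{\psi,t}\le\frac12$. The \emph{shift information} of the noise on a set $T$ of times is
\[
\I_t(T)=\sup_\psi\sum_{k\in T}G_{\psi,t}(\xi_k).
\]
Let $\I_{t,B}(T)$ be the same supremum over scores that are constant on $(-\infty,-B)$ and on $(B,\infty)$. It equals $\I_t(T)$ if $B\ge\max_k|\xi_k|+t$. A smaller $B$ lets us ignore the size of outliers. Both quantities are subadditive over disjoint sets $T$ and, by \eqref{eq:mono}, nondecreasing in $t$. For a law $\mu$ we put $i_\mu(t)=\sup_\psi\int G_{\psi,t}\,d\mu$.

\subsection{Higher order smoothness}
Let $\beta>2$ and $l=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the $l$ times differentiable, $\gamma$-strongly convex functions on $\R^n$ with $\bar L$-Lipschitz gradient whose Taylor polynomials $P_x$ of degree $l$ satisfy
\begin{equation}\label{eq:holder}
|f(z)-P_x(z)|\le L\|z-x\|^\beta\qquad\text{for all }x,z.
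\end{equation}
Put $\kappa=\bar L/\gamma$ and $\tau(t)=(\sqrt n\,t/L)^{1/\beta}$. Then
\begin{equation}\label{eq:scale}
L\tau(t)^\beta=\sqrt n\,t,\qquad nt^2/\tau(t)^2=\gamma\Err(t).
\end{equation}

\subsection{Kernel and dictionary}
We need to repeat queries, so we use a discrete kernel, as in \cite{Fabian}. Differentiating at $0$ the Lagrange interpolant with nodes $j/l$, $|j|\le l$, gives weights with
\begin{equation}\label{eq:kernel}
K_{-j}=-K_j,\qquad\sum_jK_j\,P(j/l)=P'(0)\quad\text{for all polynomials $P$ of degree at most }l.
\end{equation}

Let $J=\lceil\log_2N\rceil$ and $\mathcal V=\{0,\pm2^{-1},\dots,\pm2^{-J}\}$. The dictionary $\mathcal D_t$ consists of the right-continuous scores with values in $\mathcal V$ and jumps in $t\mathbb Z$. Let $r(\phi)$ be the least $r\in\{1,2,4,\dots\}$ such that all jumps of $\phi$ lie in $[-rt,rt]$, and put
\[
\pen\phi=(2J+2)\ln(2r(\phi)+3).
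\]
An element of $\mathcal D_t$ is determined by the points, possibly $\pm\infty$, where it first reaches each of $2J$ levels. So at most $(2r+3)^{2J}$ elements have $r(\phi)=r$, and
\begin{equation}\label{eq:kraft}
\sum_{\phi\in\mathcal D_t}e^{-\pen\phi}\le1.
\end{equation}
Only $O(N)$ values of $r$ can satisfy \eqref{eq:stop}. For each of them, the best $\phi$ is found by dynamic programming over the sorted points $y_k$ and $y_k+2t$.

Finally, let $\rho=1/(4096\,l)$ and $C_1=64/\rho^2$. Let $m$ be the least multiple of $2048$ above $C_0(n+\ln(N/\delta))$, where $C_0$ is a large absolute constant.

\section{Theorems}\label{sec:theorems}

Theorems~\ref{th:main}--\ref{th:iid} are upper bounds for Algorithm~\ref{alg} with one and the same tuning. Theorem~\ref{th:lower} is the lower bound. Put
\begin{equation}\label{eq:Lambda}
\Lambda(t,B)=n+\ln\frac1\delta+\ln N\cdot\ln\Big(2+\frac Bt\Big).
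\end{equation}
For $t\le t_0$, the definition of $t_s$ gives
\begin{equation}\label{eq:geom}
\#\{s:t_s>t\}\le12\kappa\ln\frac{et_0}t,\qquad\sum_{s:\,t_s>t}\frac t{t_s}\le12\kappa.
\end{equation}

\begin{theorem}\label{th:main}
Let $f\in\mathcal F$ and let Assumption~\ref{as} hold. There are constants $A,C$ depending only on $\beta$ such that, with probability at least $1-\delta$, we have $f(x_S)-f^*\le A\,\Err(t_S)$ and, for all $t\in(0,t_0]$ and $B\ge\max_Q|f|$,
\[
\I_{t,B}(\{1,\dots,N\})>C\kappa\,\Lambda(t,B)\ln\frac{et_0}t
\quad\Longrightarrow\quad f(x_S)-f^*\le A\,\Err(t).
\]
\end{theorem}

\begin{proof}
In Steps 1--3 we fix a stage $s$ and condition on its past. Write $x=x_s$, $t=t_s$, $u_k=f(x)+\xi_k$ and $\Delta_a=f(z_a)-f(x)$, so that $y_k=u_k+\Delta_{a_k}$. Let $T_s$ be the set of times in the stage.

\medskip\noindent\textbf{Step 1 (Most differences are accurate).}
Fix $\phi\in\mathcal D_t$ and a set $U$ of $\rho M=m/2048$ nonzero labels. Let either $b_k=\phi(u_k)$ for all $k$, or $b_k=-\phi(u_k+2t)$ for all $k$. Put
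\[
\zeta_k=\rho^{-1}\one\{a_k\in U\}-\one\{a_k=0\},\qquad X_k=\zeta_kb_k-\tfrac12b_k^2\,\one\{a_k=0\}.
\]
Condition on the past and on $\xi_k$. By Assumption~\ref{as}, $\E\zeta_k=0$ and $\E X_k=-b_k^2/4$. Also $|X_k|\le2|b_k|/\rho$. With $\lambda=\rho^2/16$, the bound $e^w\le1+w+w^2$ for $|w|\le1$ gives
\[
\E e^{\lambda X_k}\le1-\lambda b_k^2/4+4\lambda^2b_k^2/\rho^2=1.
\]
By Ville's inequality, the partial sums of $X_k$ reach $\frac{C_1}2(M+\pen\phi)$ with probability at most $e^{-2(M+\pen\phi)}$. Take a union bound over $U$, $\phi$ and the two choices of $b_k$, using \eqref{eq:kraft}. Except with probability $2e^{-M}$, all these partial sums satisfy
\begin{equation}\label{eq:valid}
\sum_kX_k<\tfrac{C_1}2(M+\pen\phi).
\end{equation}

Suppose the stage ends with the score $\phi$. Call a label $a\ne0$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{a_k=a}\phi(u_k)<\frac{\Sigma_0+\Sigma_1}{2M}\le\sum_{a_k=a}\phi(u_k+2t).
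\end{equation}
Since $\phi$ is monotone, a good label has $\widehat\Delta_a\in[\Delta_a-2t,\Delta_a]$. If the left inequality failed on a set $U$ of $\rho M$ labels, then \eqref{eq:stop} would give
\[
\sum_k\zeta_k\phi(u_k)\ge\frac{\Sigma_1-\Sigma_0}2\ge\frac12\sum_{a_k=0}V_{\phi,2t}(u_k)+\frac{C_1}2(M+\pen\phi),
\]
contradicting \eqref{eq:valid}. If the right inequality failed on such a set, the same lower bound would hold for $-\sum_k\zeta_k\phi(u_k+2t)$, again a contradiction. So fewer than $m/1024$ labels are not good.

\medskip\noindent\textbf{Step 2 (Bounding the gradient error).}
By \eqref{eq:kernel}, $\sum_jK_j\Delta_{(i,j)}=\tau\la\nabla f(x),e_i\ra+R(e_i)$, where
\[
R(e)=\sum_jK_j\,(f-P_x)\big(x+\tau\tfrac jle\big).
\]
Let $\|z-x\|\le\tau$. By \eqref{eq:holder}, the polynomial $P_z-P_x$ is bounded by $(1+2^\beta)L\tau^\beta$ on the ball of radius $\tau$ around $z$. Markov's inequality for polynomials, applied on lines through $z$, gives
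$\|\nabla f(z)-\nabla P_x(z)\|\le l^2(1+2^\beta)L\tau^{\beta-1}$.
By \eqref{eq:scale}, $R$ is therefore $C\sqrt n\,t$-Lipschitz on the unit ball. It is also odd. The Poincar\'e inequality on the sphere bounds its variance by the squared Lipschitz constant divided by $n-1$, so $\E R(e_i)^2\le Ct^2$. For $n=1$ this follows from $R(0)=0$.

Put $\bar e_i=\sqrt n\,e_i$. The following hold except with probability $Ce^{-cm}$, where these two constants are absolute.
\begin{itemize}
\item[(i)] $|R(e_i)|\le Ct$ for all but $m/1024$ indices $i$.
\item[(ii)] $\sum_i\la v,\bar e_i\ra^2\le2m\|v\|^2$ for all $v$.
\item[(iii)] $\sum_i|\la v,\bar e_i\ra|\ge m\|v\|/4$ for all $v$.
\end{itemize}
Item (i) follows from the inequalities of Chebyshev and Hoeffding. For (ii), the matrix with rows $\bar e_i$ has norm at most $\sqrt m+C(\sqrt n+w)$ with probability at least $1-2e^{-w^2}$ \cite[Theorems 3.4.6 and 4.6.1]{Vershynin}. For (iii), fix a unit vector $v$. The variable $Y=|\la v,\bar e_i\ra|$ has $\E Y^2=1$ and $\E Y^4\le3$. Hence $\E Y\ge1/\sqrt3$ and $\E e^{-wY}\le e^{-w/\sqrt3+w^2/2}$ for $w\ge0$. So the sum is at least $m/2$ except with probability $e^{-cm}$. Apply this on a $\frac18$-net of at most $17^n$ unit vectors, and pass to all $v$ by (ii).

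Let $r_i=\sum_jK_j\widehat\Delta_{(i,j)}-\tau\la\nabla f(x),e_i\ra$. By Step 1 and (i), $|r_i|\le Ct$ outside a set $O$ of at most $m/512$ indices. Put $v=\tau(\widehat g-\nabla f(x))/\sqrt n$. By (ii) and Cauchy--Schwarz, $\sum_{i\in O}|\la v,\bar e_i\ra|\le m\|v\|/16$. The minimality of $\widehat g$ and (iii) give
\begin{align*}
0&\ge\sum_i\big(|r_i-\la v,\bar e_i\ra|-|r_i|\big)\\
&\ge\sum_i|\la v,\bar e_i\ra|-2\sum_{i\in O}|\la v,\bar e_i\ra|-2\sum_{i\notin O}|r_i|\ \ge\ \frac{m\|v\|}8-Cmt.
\end{align*}
Thus $\|v\|\le Ct$. By \eqref{eq:scale}, for some $C_2=C_2(\beta)$,
\begin{equation}\label{eq:grad}
\|\widehat g-\nabla f(x_s)\|^2\le C_2\gamma\,\Err(t_s).
\end{equation}

\medskip\noindent\textbf{Step 3 (A stage uses little information).}
We show that, except with probability $e^{-M}$,
\begin{equation}\label{eq:stage}
\I_{t_s,B}(T_s)\le C\Lambda(t_s,B)\qquad\text{for all }B\ge\max_Q|f|,
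\end{equation}
whether or not the stage is completed.

For $d\in[0,1]$ we have $\E\exp(d/4-d\one\{a_k=0\})=e^{-d/4}\cosh(d/2)\le1$. Use this with $d=D_{\phi,2t}(u_k)$. By Ville's inequality and \eqref{eq:kraft}, except with probability $e^{-M}$, all $\phi\in\mathcal D_t$ satisfy at all times
\[
\sum_{a_k=0}D_{\phi,2t}(u_k)\ge\frac14\sum_kD_{\phi,2t}(u_k)-M-\pen\phi.
\]
Let $T'$ be $T_s$ without its last element. The rule \eqref{eq:stop} is not met on $T'$. Since $V_{\phi,2t}\ge0$, we get
\begin{equation}\label{eq:notstopped}
\sum_{k\in T'}\Big(\frac14D_{\phi,2t}-V_{\phi,2t}\Big)(u_k)\le(C_1+1)(M+\pen\phi)\qquad\text{for all }\phi\in\mathcal D_t.
\end{equation}

Now fix the realized noise and a score $\psi$ allowed in $\I_{t,B}$. We round it into the dictionary. First put $\psi_1(u)=\psi(t\lfloor u/t\rfloor-f(x))$. Then $\psi_1(u_k)\le\psi(\xi_k)$ and $\psi_1(u_k+2t)\ge\psi(\xi_k+t)$. By \eqref{eq:mono}, $G_{\psi_1,2t}(u_k)\ge G_{\psi,t}(\xi_k)$.

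Next draw one uniform $\omega\in[0,1]$. For a number $b\in[b_-,b_+)$ between neighbors in $\mathcal V$, round up if $\omega<(b-b_-)/(b_+-b_-)$ and down otherwise. This rounding is monotone and unbiased. Its second moment is at most $2b^2+4^{-J}$, because $b_+-b_-\le\max\{|b|,2^{-J}\}$. Applying it to $\psi_1/8$ gives a random $\phi\in\mathcal D_t$ with
\[
\E_\omega\Big(\frac14D_{\phi,2t}-V_{\phi,2t}\Big)\ge\frac1{32}G_{\psi_1,2t}-\frac2N.
\]
The jumps of $\phi$ lie in $[-2B-t,2B+t]$, so $\pen\phi\le C\ln N\ln(2+B/t)$. Averaging \eqref{eq:notstopped} over $\omega$ gives $\sum_{k\in T'}G_{\psi,t}(\xi_k)\le C\Lambda(t,B)$. The last element of $T_s$ adds at most $\frac12$, and \eqref{eq:stage} follows.

\medskip\noindent\textbf{Step 4 (Descent and summation).}
At most $N$ stages make a query. For large $C_0$, with probability at least $1-\delta$, \eqref{eq:grad} holds for all $s<S$ and \eqref{eq:stage} for all $s\le S$. We work on this event.

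Let $\epsilon=\|\widehat g-\nabla f(x_s)\|$. The point $x_{s+1}$ minimizes $\la\widehat g,z-x_s\ra+\bar L\|z-x_s\|^2$ over $z\in Q$. Smoothness and two uses of Young's inequality give, for every $z\in Q$,
\begin{align*}
f(x_{s+1})&\le f(x_s)+\la\widehat g,x_{s+1}-x_s\ra+\bar L\|x_{s+1}-x_s\|^2+\frac{\epsilon^2}{2\bar L}\\
&\le f(x_s)+\la\nabla f(x_s),z-x_s\ra+\frac{3\bar L}2\|z-x_s\|^2+\frac{\epsilon^2}{\bar L}.
\end{align*}
Take $z=x_s+(x^*-x_s)/(3\kappa)$. By strong convexity and \eqref{eq:grad},
\[
f(x_{s+1})-f^*\le\Big(1-\frac1{3\kappa}\Big)(f(x_s)-f^*)+\frac{C_2}\kappa\Err(t_s).
\]
Since $\Err(t_{s+1})\ge(1-\frac1{6\kappa})\Err(t_s)$, induction gives $f(x_s)-f^*\le A\Err(t_s)$ for $s\le S$, with $A=\max\{1,6C_2\}$.

Finally let $t\le t_0$ be arbitrary. If $t_S\le t$, the error is at most $A\Err(t)$. If $t_S>t$, then subadditivity, monotonicity, \eqref{eq:stage} and \eqref{eq:geom} give
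\[
\I_{t,B}(\{1,\dots,N\})\le\sum_{s\le S}\I_{t_s,B}(T_s)\le C\kappa\Lambda(t,B)\ln\frac{et_0}t.\qedhere
\]
\end{proof}

In the next two theorems the costs of the stages grow geometrically, so the factor $\ln(et_0/t)$ leaves the leading term.

\begin{theorem}\label{th:inliers}
Under the assumptions of Theorem~\ref{th:main}, with probability at least $1-\delta$ the following holds for all $t\in(0,t_0]$, $B\ge\max_Q|f|$, $\sigma\ge0$ and $\alpha\in(0,1]$. If some interval of length $\sigma$ in $[-B,B]$ contains at least $\alpha N$ of the values $\xi_k$, and
\[
N>\frac{C\kappa\,\Lambda(t,B)}{\alpha^2}\Big(\frac{\sigma^2}{t^2}+\ln\frac{et_0}t\Big),
\]
then $f(x_S)-f^*\le A\,\Err(t)$.
\end{theorem}

\begin{proof}
Work on the event of Step 4 above and suppose that $t_S>t$. Let a nonempty stage $s$ contain $N_s$ of the values in the interval. The interval is covered by at most $1+\sigma/t_s$ windows $[w-t_s,w)$ with $|w|\le B+t_s$. One of them contains $N_s'\ge N_s/(1+\sigma/t_s)$ noise values of the stage.

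Let $\psi=-b$ below $w$ and $\psi=b$ from $w$ on, where $b=N_s'/(2|T_s|)\le\frac12$. Its total gain on $T_s$ is $2bN_s'-2b^2|T_s|=(N_s')^2/(2|T_s|)$. Since $\Lambda(t_s,B+t_s)\le2\Lambda(t,B)$, the bound \eqref{eq:stage} gives
\[
N_s\le C(1+\sigma/t_s)\sqrt{\Lambda(t,B)|T_s|}.
\]
Sum over $s$ and use Cauchy--Schwarz, $\sum_s|T_s|=N$ and \eqref{eq:geom}:
\[
\alpha^2N^2\le C\Lambda(t,B)N\sum_{s\le S}\Big(1+\frac\sigma{t_s}\Big)^2\le C\kappa\Lambda(t,B)N\Big(\frac{\sigma^2}{t^2}+\ln\frac{et_0}t\Big).
\]
This contradicts the condition on $N$.
\end{proof}

\begin{theorem}\label{th:iid}
Let $f\in\mathcal F$. Let the $\xi_k$ be i.i.d., independent of the algorithm's randomization, with a law $\mu$ that has a log-concave density. Let $t\in(0,t_0]$, and let $B\ge\max_Q|f|$ satisfy $\mathbb P(|\xi_1|>B)\le\delta/N$. If
\[
N>C\kappa\,\Lambda(t,B)\Big(\frac1{H_\mu^2(t)}+\ln\frac{et_0}t\Big),
\]
then $f(x_S)-f^*\le A\,\Err(t)$ with probability at least $1-3\delta$.
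\end{theorem}

\begin{proof}
\textbf{Step 1 (A good score).}
Let $p$ be the density and $p_s=p(\cdot-t_s)$. By log-concavity, $p_s/p$ is nondecreasing. So $\psi_s=\frac{p_s-p}{2(p_s+p)}$, extended monotonically from $\{p+p_s>0\}$, is a score. Its mean gain is
\[
\int\big[\psi_s(p_s-p)-\psi_s^2(p_s+p)\big]=\frac14\int\frac{(p_s-p)^2}{p_s+p}\ge\frac12H_\mu^2(t_s).
\]

\noindent\textbf{Step 2 (Length of a stage).}
The gain of $\psi_s/4$ at $\xi_k$ is $X_k=D/4-V/16$, where $D$ and $V$ are the two terms of $G_{\psi_s,t_s}(\xi_k)$. Since $X_k^2\le(D+V)/16$,
\[
\E e^{-X_k}\le1-\tfrac18\E(D-V)\le e^{-H_\mu^2(t_s)/16}.
\]
Apply Ville's inequality from the start of each stage. With probability at least $1-\delta$, every stage has $\sum_{k\in T_s}X_k\ge|T_s|H_\mu^2(t_s)/16-\ln(N/\delta)$. With probability at least $1-\delta$ all $|\xi_k|\le B$, and then $\I_{t_s}=\I_{t_s,B+t_s}$. Together with \eqref{eq:stage}, this gives $|T_s|\le C\Lambda(t,B)/H_\mu^2(t_s)$ whenever $t_s>t$.

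\medskip\noindent\textbf{Step 3 (Summation).}
The function $1-H_\mu^2(u)=\int\sqrt{p(w)p(w-u)}\,dw$ equals $1$ at $0$, and it is log-concave by Pr\'ekopa's theorem on marginals. So for $\lambda\ge1$,
\begin{equation}\label{eq:growth}
1-H_\mu^2(\lambda t)\le(1-H_\mu^2(t))^\lambda\le\frac1{1+\lambda H_\mu^2(t)}.
\end{equation}
Hence $1/H_\mu^2(t_s)\le1+(t/t_s)/H_\mu^2(t)$ for $t_s>t$. If $t_S>t$, summing the bounds on $|T_s|$ with \eqref{eq:geom} contradicts the condition on $N$.
\end{proof}

The usual lower bounds need the Kullback--Leibler divergence between shifts of the noise to be quadratic in the shift. For uniform noise it is infinite. The next theorem needs no such condition.

\begin{theorem}\label{th:lower}
Let $\bar L\ge3\gamma$. Let $t>0$ be so small that $L\tau(t)^{\beta-2}\le\gamma$ and $Q$ contains the ball of radius $\tau(t)$ around $0$. Consider any adaptive randomized algorithm that makes $N$ queries with i.i.d.\ noise, knows the noise law and returns $\widehat x$. In each case below, some $f\in\mathcal F$ has $f(\widehat x)-f^*\ge c\,\Err(t)$ with the stated probability.
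\begin{itemize}
\item[(a)] The noise has any law $\mu$ with $H_\mu^2(u)\le\eta$ for all $|u|\le t$, and $N\le n/(480\eta)$. The probability is at least $\frac12$.
\item[(b)] Let $\mu$ be any law. The noise is distributed as $\Phi(\xi+tW)$, where $\xi\sim\mu$, $W$ is independent with density $e^{-|w|}/2$, and $\Phi$ is a suitable nondecreasing $1$-Lipschitz map depending only on $\mu$ and $t$. If $N\le n/(7200\,i_\mu(t))$, the probability is at least $\frac12$.
\item[(c)] The noise is $\mathcal N(0,\sigma^2)$ and $N\le2(\sigma/t)^2\ln\frac1{4\delta}$. The probability is at least $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Reduction to linear measurements).}
We use the radial cutoff of \cite{Zhang,Loginov}. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ below $\frac14$ and to $0$ above $1$. With $\tau=\tau(t)$ and a small $c_0=c_0(\beta)\le\frac14$, put
\[
f_\theta(x)=\gamma\|x\|^2+t\la\theta,v(x)\ra,\qquad v(x)=-c_0\,\frac x\tau\,\chi\Big(\frac{\|x\|^2}{\tau^2}\Big).
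\]
Let $\|\theta\|\le3\sqrt n$. By \eqref{eq:scale}, the $j$th derivative of the second term along any unit direction is at most $Cc_0L\tau^{\beta-j}$ in absolute value, for $j\le l+1$. Its Taylor remainder at distance $h$ is thus at most $Cc_0L\tau^\beta\min\{(h/\tau)^l,(h/\tau)^{l+1}\}\le Lh^\beta$, and its Hessian has norm at most $\gamma$. So $f_\theta\in\mathcal F$. The minimizer is $c_0t\theta/(2\gamma\tau)$, which has norm less than $\tau/2$. With $\widehat\theta=2\gamma\tau\widehat x/(c_0t)$, strong convexity gives
\begin{equation}\label{eq:reduction}
f_\theta(\widehat x)-f_\theta^*\ge\frac{c_0^2}8\,\Err(t)\,\frac{\|\widehat\theta-\theta\|^2}n.
\end{equation}

For (a), subtract the known quadratic and rescale the responses so that $t=1$. A query then returns $y_k=\la\theta,v_k\ra+\xi_k$, where $\|v_k\|\le1$. Let $\theta\sim\mathcal N(0,I_n)$. Since $\mathbb P(\|\theta\|>3\sqrt n)\le\frac19$, it suffices to find an absolute constant $c_1$ such that the event $\Omega=\{\|\widehat\theta-\theta\|^2\le c_1n\}$ has probability at most $\frac13$.

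\medskip\noindent\textbf{Step 2 (Splitting the noise).}
Suppose first that $\eta\le\frac1{80}$. By the triangle inequality, $H_\mu(u)\le(1+|u|)\sqrt\eta$ for all $u$. Let $q$ be the law of $\xi+W$, with $W$ as in (b). Its density satisfies $q(y-u)\le e^{|u|}q(y)$. By convexity, $H^2(\mu,q)\le\eta\,\E(1+|W|)^2=5\eta$.

Let $Z$ be the set where $d\mu/dq>4$, together with a Lebesgue-null set carrying the singular part of $\mu$. Then $\mu(Z)\ge4q(Z)$, so
\[
\tfrac14\mu(Z)\le\big(\sqrt{\mu(Z)}-\sqrt{q(Z)}\big)^2\le2H^2(\mu,q),\qquad\text{and }\mu(Z)\le40\eta\le\tfrac12.
\]Let $\nu$ be $\mu$ conditioned on the complement of $Z$. Then $H^2(\nu,\mu)\le40\eta$ and $d\nu/dq\le8$. Hence $H^2(\nu_u,q)\le C\eta(1+u^2)$ and $d\nu_u/dq\le8e^{|u|}$. We use the inequality
$\KL(P\|P')\le(4+2\ln\|dP/dP'\|_\infty)H^2(P,P')$
of Birg\'e and Massart \cite{BM}. With $\pi(u)=\min\{1,\eta|u|\}\one\{|u|\ge1\}$, it gives
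\begin{equation}\label{eq:KLy}
\KL(\nu_u\|q)\le C(1+|u|)\min\{1,\eta(1+u^2)\}\le C\big(\eta+\pi(u)u^2\big).
\end{equation}

Let $T=\{k:\xi_k\in Z\}$. Then $\E|T|\le n/12$, so $|T|\le n/2$ with probability at least $\frac56$. Condition on such a set $T$, on $(\xi_k)_{k\in T}$ and on the algorithm's random seed. The measurements in $T$ are now exact, and the others have i.i.d.\ noise with law $\nu$. If $\eta>\frac1{80}$, then $N\le n/6$, and we simply let $T$ contain all times. It remains to bound the conditional probability of $\Omega$ by $\frac16$.

\medskip\noindent\textbf{Step 3 (Tracking the parameter).}
An adaptive query can make $\la\theta,v_k\ra$ large. We therefore center \eqref{eq:KLy} by an auxiliary sequence $\theta_k$, which the algorithm does not see. Put $\theta_0=0$ and $u_k=\la\theta-\theta_{k-1},v_k\ra$. For $k\notin T$, let $b_k$ be $u_k$ rounded toward zero to an integer with probability $\pi(u_k)$, and $0$ otherwise, using fresh randomness. For $k\in T$ let $b_k=0$. Set $\theta_k=\theta_{k-1}+b_kv_k$.

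When $b_k\ne0$, the squared distance to $\theta$ drops by at least $2b_ku_k-b_k^2\ge u_k^2/2$. Therefore
\begin{equation}\label{eq:potential}
\sum_{k\notin T}\E\,\pi(u_k)u_k^2\le2\E\|\theta\|^2=2n.
\end{equation}

Let $P$ be the joint law of $\theta$ and all pairs $(y_k,b_k)$. Define $P'$ in the same way, with two changes at the times $k\notin T$. First, $y_k-\la\theta_{k-1},v_k\ra$ is a fresh draw from $q$. Second, $b_k$ is a fresh draw that equals $0$ with probability $1-\eta$ and each integer $j\ne0$ with probability $\eta2^{-|j|-1}$.

Given $\theta$ and the past, the divergence between the two laws of $y_k$ is $\KL(\nu_{u_k}\|q)$. For $b_k$ it is at most $2\eta$ if $|u_k|<1$, and otherwise at most
\[
2\eta+\pi(u_k)\ln\big(|u_k|\,2^{|u_k|+1}\big)\le2\eta+3\pi(u_k)u_k^2.
\]
The chain rule, \eqref{eq:KLy} and \eqref{eq:potential} give $\KL(P\|P')\le C(\eta N+n)\le C_3n$, with $C_3$ absolute.

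\medskip\noindent\textbf{Step 4 (Proof of (a)).}
Under $P'$, the record of the pairs $(y_k,b_k)$ depends on $\theta$ only through at most $n/2$ exact linear measurements, each chosen from the earlier record. Given the record, $\theta$ is thus a Gaussian with identity covariance on an affine subspace of dimension at least $n/2$. Consequently
\[
P'(\Omega)\le e^n\,\E_{P'}e^{-\|\widehat\theta-\theta\|^2/c_1}\le e^n(1+2/c_1)^{-n/4}.
\]
By data processing, $P(\Omega)\ln\frac1{P'(\Omega)}\le\KL(P\|P')+\ln2\le C_3n+\ln2$. So $P(\Omega)\le\frac16$ when $c_1$ is small enough.

\medskip\noindent\textbf{Step 5 (Proof of (b)).}
We return to general $t$ and use the concave majorant construction of \cite{FKXS}. Let $p$ and $F$ be the density and distribution function of $Y=\xi+tW$. Then $p>0$ and $|(\ln p)'|\le1/t$. So $h=p\circ F^{-1}$ is $1/t$-Lipschitz on $[0,1]$ and vanishes at the endpoints. The same holds for its least concave majorant $\widehat h$. Put $\mathcal J=\int_0^1(\widehat h')^2$.

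The function $\psi=-\frac t{20}\widehat h'\circ F$, with the right derivative, is a score. Since $\widehat h'$ changes only where $\widehat h=h$, integration by parts gives
\[
\int p\,d\psi=\frac t{20}\int\widehat h\,d(-\widehat h')=\frac{t\mathcal J}{20}.
\]
Also $\E\psi(Y)^2=t^2\mathcal J/400$. Over a distance $t$ the density $p$ changes by a factor at most $e$. Hence $\E D_{\psi,t}(Y)\ge e^{-1}t\int p\,d\psi$ and $\E V_{\psi,t}(Y)\le(1+e)\E\psi(Y)^2$. Translates of scores are scores, so conditioning on $W$ gives
\[
i_\mu(t)\ge\E G_{\psi,t}(Y)\ge t^2\mathcal J\Big(\frac1{20e}-\frac{1+e}{400}\Big)\ge\frac{t^2\mathcal J}{120}.
\]

Let $\Phi(y)=\int_{1/2}^{F(y)}dw/\widehat h(w)$, so that $0<\Phi'\le1$. The density $\widetilde p$ of $\Phi(Y)$ satisfies $\widetilde p\circ\Phi=\widehat h\circ F$ and $(\ln\widetilde p)'\circ\Phi=\widehat h'\circ F$. Its Fisher information is thus $\mathcal J$. Its squared Hellinger distance to a shift by $|u|\le t$ is then at most $u^2\mathcal J/8\le15\,i_\mu(t)$. Now apply (a).

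\medskip\noindent\textbf{Step 6 (Proof of (c)).}
Under $\theta=0$, some coordinate $j$ has $\sum_k\E v_{k,j}^2\le N/n$. Let $\theta'$ be $\sqrt n$ times the $j$th basis vector. The divergence from the law of the observations under $0$ to that under $\theta'$ is at most $Nt^2/(2\sigma^2)$. Any test between two laws has an error probability of at least $\frac14e^{-\KL}$ \cite[Theorem 2.2]{Tsybakov}. So under one of the two parameters, $\|\widehat\theta-\theta\|\ge\sqrt n/2$ with probability at least $\delta$. Apply \eqref{eq:reduction}.
\end{proof}

\section{Examples}\label{sec:examples}

Here $\kappa\ge3$ is fixed and $\varepsilon$ is small. Error $\varepsilon$ corresponds, up to constants, to the resolution
\[
t_\varepsilon=n^{-1/2}L^{-\frac1{\beta-1}}(\gamma\varepsilon)^{\frac\beta{2(\beta-1)}}.
\]

\noindent\textbf{Large deviations.}
Suppose $\E[\xi_k^2\mid\text{past}]\le\sigma^2$, with no condition on the mean. By the inequalities of Chebyshev and Azuma, at least half of the values lie in $[-2\sigma,2\sigma]$, except with probability $e^{-N/8}$. Theorem~\ref{th:inliers} then gives a query count proportional to $n(n+\ln\frac1\delta)$, apart from the last term of \eqref{eq:Lambda}. Parts (a) and (c) of Theorem~\ref{th:lower} show that this is optimal.

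An unconditional bound $\E\xi_k^2\le\sigma^2$ is not enough. Let the whole sequence be i.i.d.\ $\mathcal N(0,\sigma^2/(4\delta))$ with probability $4\delta\le1$, and zero otherwise. Part (a) then forces a query count proportional to $1/\delta$.

\medskip\noindent\textbf{Mostly outliers.}
Theorem~\ref{th:inliers} covers Cauchy noise, and sequences in which an adversary overwrites $99\%$ of the values. The factor $\alpha^{-2}$ cannot be improved. For $\alpha\le\frac12$, Gaussian noise with standard deviation $\sigma/(6\alpha)$ falls in $[-\sigma/2,\sigma/2]$ with probability above $1.7\alpha$. By Theorem~\ref{th:lower}, it requires order $(n+\ln\frac1\delta)\sigma^2/(\alpha t_\varepsilon)^2$ queries.

At the other extreme, let the noise take at most $K$ distinct unknown values. Then $\sigma=0$ and $\alpha=1/K$, and the query count is polylogarithmic in $1/\varepsilon$.

\medskip\noindent\textbf{Log-concave noise.}
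By \eqref{eq:growth}, $H_\mu$ is nondecreasing on $[0,\infty)$. By the triangle inequality, $H_\mu(jt)\le jH_\mu(t)$ for integers $j\ge1$. So Theorems~\ref{th:iid} and~\ref{th:lower}(a) identify the complexity as $n/H_\mu^2(t_\varepsilon)$, in the sense of the comments on Table~\ref{tab}. For the uniform law on $[0,\sigma]$ we have $H_\mu^2(t)=t/\sigma$ for $t\le\sigma$. For the exponential law with mean $\sigma$ we have $H_\mu^2(t)=1-e^{-t/(2\sigma)}$. Both give the last row of the table.

\medskip\noindent\textbf{Other laws.}
Jitter and contraction do not destroy shift information. Let $\xi_k'=\Phi(\xi_k+w_k)$, where $|w_k|\le w$ and $\Phi$ is nondecreasing and $1$-Lipschitz. Given a score $\psi$, put $\widetilde\psi(y)=\min\{\psi(\xi_j):\xi_j'\ge y\}$, with the value $\frac12$ for the empty set. Then $\widetilde\psi(\xi_k')\le\psi(\xi_k)$ and $\widetilde\psi(\xi_k'+t+2w)\ge\psi(\xi_k+t)$. By \eqref{eq:mono}, $\I_{t+2w}$ for $\xi'$ is at least $\I_t$ for $\xi$.

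The jitter in Theorem~\ref{th:lower}(b) is at most $t\ln(N/\delta)$ with probability at least $1-\delta$. So for every law, a guarantee with this stability can improve on Theorem~\ref{th:main} only by logarithmic factors.

\section{Discussion and related work}

That randomization copes with almost arbitrary noise is an idea of Granichin \cite{Granichin}. It underlies the noise models of \cite{APT,NG,ACPT,Loginov}, whose upper bounds depend on a second moment. Work on heavy-tailed zeroth-order optimization, such as \cite{Kornilov,ElBakkali}, assumes symmetry or a tail bound, and addresses other function classes.

Several of our tools come from statistics. Shift estimation by inverting a test goes back to Hodges and Lehmann \cite{HL}, and $\ell_1$ fitting under gross errors is analyzed in \cite{CT}. The gain is a bounded, finite-shift version of the monotone score matching objective of Feng, Kao, Xu and Samworth \cite{FKXS}, who treat linear regression with i.i.d.\ errors. The factor $\alpha^{-2}$ is known for linear regression with oblivious outliers \cite{DNS}. Faster rates under non-regular errors are known in nonparametric regression \cite{JMR}, and adaptation to them in location estimation is studied in \cite{KXZ,CV}. Smoothed noise laws serve as a benchmark in \cite{GLPV}. To our knowledge, the new parts are the guarantee for individual, adaptively chosen noise sequences, the resulting optimization rates, and the lower bound for adaptive measurements under an arbitrary noise law.

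We have not determined the optimal dependence on $\kappa$. Under a second moment bound, the expected error in \cite{NG,Loginov} has no such factor in its leading term. Our factor would also cost an extra $1/\varepsilon$ if the convex case were reduced to ours by regularization. Our constants are large, and we report no numerical experiments.

For laws that are not log-concave, $H_\mu^2(t)$ can be much larger than $i_\mu(t)$, for instance when the density has a sharp interior spike. It remains open how much of that extra information can be used when the law is unknown.

\end{document}
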